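# Sliced Wasserstein Barycenters: The Support Problem, from the Affine Hull to the Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where a sliced Wasserstein (SW) barycenter can put its mass. Díaz Martín and Murphy found a planar barycenter lying slightly outside the convex hull of its templates. We show that a barycenter never leaves their *affine* hull, by means of a nonexpansive retraction built from a Student kernel. Affine subspaces and intervals turn out to be the only closed sets preserved by SW barycenters. Within the affine hull, the escape grows with the dimension. Two radial templates in the unit ball of $\mathbb R^d$ can have a unique barycenter that charges a shell of radius $(\tau+o(1))\sqrt d$, where $\tau=0.6616\ldots$ The order $\sqrt d$ is optimal for all templates, and $\tau$ is optimal for radial ones. We also determine how much mass can escape, up to a constant in the exponent. For templates in a convex body that is not too thin, the largest radius reached is comparable to the Gaussian width of the body. For the cube $[-1,1]^d$, it is of order $d$.

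## 1. Introduction

This work concerns the *location* of barycenters in sliced optimal transport. Let $\mathcal P_p(K)$ denote the probability measures on a closed set $K\subset\mathbb R^d$ with finite $p$-th moment. Given *templates* $\nu_1,\dots,\nu_N\in\mathcal P_2(\mathbb R^d)$ and weights $\lambda$ in the probability simplex, an SW barycenter is a minimizer of

$$\mathcal F^\lambda(\mu)=\frac12\sum_{j=1}^N\lambda_j\,SW_2(\mu,\nu_j)^2,\qquad \mu\in\mathcal P_2(\mathbb R^d).\tag{1}$$

Classical Wasserstein barycenters stay in any closed convex set carrying the templates (Agueh and Carlier, 2011). Díaz Martín and Murphy (2026, Sec. 7) give a certificate for minimizers of (1) among measures on a compact convex set. They then observe, in their Example 2, that the unrestricted minimizer may leave that set. In the example, four points of the unit circle produce a barycenter that overshoots their convex hull by about 3%, while remaining in the unit disc.

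The example raises two questions.

1. *The Invariance Problem:* Which closed sets contain the barycenters of all templates that they carry?
2. *The Escape Problem:* For the other sets, how far away can a barycenter place mass, and how much?

**Related Work.**

- *SW Barycenters.* These were introduced by Rabin et al. (2012) and Bonneel et al. (2015). They exist for all templates in $\mathcal P_2(\mathbb R^d)$ (Kitagawa and Takatsu, 2023, Main Theorem (5)). Apart from the example above, we know of no lower bound on their escape. Vauthier et al. (2025, Sec. 5) exhibit a non-minimizing critical point of radius $4/\pi$ for one target in the unit disc.

- *Subspaces and Retractions.* Tran et al. (2024) show that the SW distance between two measures on a common subspace is a fixed multiple of the distance computed inside it. That identity does not address competitors outside the subspace. Park and Slepčev (2023, Rem. 4.7) show that nearest-point projection onto a disc is not an SW contraction. We show that no nonexpansive retraction onto the measures on a disc exists.

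- *Strategies and Techniques.* Cozzi and Santambrogio (2024, Sec. 4.1) bound moments along the SW flow toward one target. They deduce a support bound with factor $\sqrt d$ and note that this constant can be improved. Our Proposition 1 is the barycentric counterpart of those estimates, derived from the descent step of Díaz Martín and Murphy (2026, Prop. 3). Our lower bounds use the averaged potential from Theorem 2 of the latter paper, now as a necessary condition.

**Contributions and Organization.** Section 2 fixes notation. Section 3 solves the invariance problem (Theorem 1 and Corollary 1). Section 4 gives general upper bounds on the escape. Section 5 shows that two templates attain their order and finds the sharp radial constant (Theorem 2). Section 6 treats convex bodies (Theorem 3). Complete proofs are in the appendices.

## 2. Preliminaries

For $v\in\mathbb R^d$, let $\mu^v$ be the law of $x\cdot v$ under $\mu$. With $\sigma$ the uniform probability measure on $\mathbb S^{d-1}$,

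$$SW_p^p(\mu,\nu)=\int W_p^p(\mu^\theta,\nu^\theta)\,d\sigma(\theta).$$

Both $W_p^p$ and $SW_p^p$ are jointly convex under mixtures, since couplings can be mixed.

For a law $\rho$ on $\mathbb R$, set $G_\rho(s)=\rho((s,\infty))$ and $q_\rho(t)=\inf\{s:G_\rho(s)\le t\}$ for $0<t<1$. The nonincreasing function $q_\rho$ is extended to $[0,1]$ by its limits. Writing $\|\cdot\|$ for the $L^2(0,1)$ norm, we have $W_2(\rho,\rho')=\|q_\rho-q_{\rho'}\|$. Hence

$$\mathcal F^\lambda(\mu)=\frac12\int\|q_{\mu^\theta}-f_\theta\|^2\,d\sigma(\theta)+\text{const},\qquad f_\theta:=\sum_j\lambda_jq_{\nu_j^\theta}.\tag{2}$$

We write $B_r$ for the closed ball of radius $r$ about $0$, $g$ for a standard Gaussian vector, and $\phi$ for the standard normal density. A measure *charges* a set if it gives it positive mass.

Let $Z_d=\sqrt d\,|\theta_1|$ with $\theta\sim\sigma$, and let $Z_\infty=|g_1|$. Then $\mathbb EZ_d^2=1$, and $Z_d\to Z_\infty$ in $W_2$. Since $g_1^2$ has the law of $|g|^2\theta_1^2$ with independent factors, Jensen's inequality gives

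$$\mathbb E\psi(Z_d^2)\le\mathbb E\psi(Z_\infty^2)\qquad\text{for convex }\psi.\tag{3}$$

## 3. The Invariance Problem

For $W_2$, one confines a barycenter to a subspace by projecting it orthogonally. That argument fails here. In the plane, let $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\mu=\frac12(\delta_{te_2}+\delta_{-te_2})$. The projection of $\mu$ onto the first axis is $\delta_0$, and for small $t>0$,

$$SW_2^2(\mu,\nu)=\tfrac12-\tfrac{2t}{\pi}+\tfrac{t^2}{2}<SW_2^2(\delta_0,\nu).$$

The remedy is to convert the discarded coordinate into noise inside the subspace.

**Standing Assumptions:** Let $1\le p<\infty$, and let $V$ be an affine subspace of dimension $k\ge1$. Place the origin in $V$ and write $x=x'+x''\in V\oplus V^\perp$. Let $\xi$ be a standard Gaussian vector in $V$, and let $\chi>0$ have density proportional to $r^{k+p-1}e^{-r^2/2}$. With $X\sim\mu$, $\xi$ and $\chi$ independent, define

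$$\mathcal S_V\mu:=\operatorname{Law}\big(X'+|X''|\,\xi/\chi\big).$$

Thus a point $x\notin V$ is spread over $V$ with density proportional to $(|y-x'|^2+|x''|^2)^{-k-p/2}$. This Student kernel has the form of the extension kernels of Caffarelli and Silvestre (2007).

**Theorem 1.** *The map $\mathcal S_V:\mathcal P_p(\mathbb R^d)\to\mathcal P_p(V)$ fixes every measure on $V$, and*

$$SW_p(\mathcal S_V\mu,\mathcal S_V\nu)\le SW_p(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P_p(\mathbb R^d).$$

*If $\nu_1,\dots,\nu_N\in\mathcal P_p(V)$, every minimizer of $\sum_j\lambda_jSW_p^p(\cdot,\nu_j)$ is supported in $V$. These minimizers are exactly those of the same problem posed inside $V\cong\mathbb R^k$.*

**Proof sketch.** Slice along Gaussian directions and average over their component in $V^\perp$. Convexity bounds the objective below by its average over Gaussian smoothings on $V$. Unless $\mu$ lives on $V$, these have arbitrarily large moments.

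**Corollary 1.** *For a nonempty closed set $K\subset\mathbb R^d$, the following are equivalent.*

1. *Every SW barycenter of templates in $\mathcal P_2(K)$ belongs to $\mathcal P_2(K)$.*
2. *Every finite weighted family in $\mathcal P_2(K)$ has some SW barycenter in $\mathcal P_2(K)$.*
3. *There is a 1-Lipschitz retraction of $(\mathcal P_2(\mathbb R^d),SW_2)$ onto $\mathcal P_2(K)$.*
4. *$K$ is an affine subspace or a closed, possibly unbounded, interval of a line.*

**Proof sketch.** Dirac templates force convexity. In dimension at least two, Theorem 1 lets us place a small copy of the planar example against the relative boundary of $K$.

## 4. Fixed-Point Upper Bounds

We turn to the escape problem, starting with the ball.

**Proposition 1.** *Every SW barycenter $\mu$ of templates supported in $B_1$ is supported in the ball of radius $\sqrt d\,\mathbb EZ_d=(\sqrt{2/\pi}+o(1))\sqrt d$. Moreover,*

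$$\mu(|x|\ge r)\le r\,e^{(1-r^2)/2}\qquad(r\ge1).$$

**Proof sketch.** Each point of a barycenter is $d$ times a spherical average of its one-dimensional targets. These lie in $[-1,1]$ and are typically of size at most $d^{-1/2}$.

## 5. The Radial Case

Let $z_*=0.6120\ldots$ be the unique positive solution of $\phi(z)=z\,\mathbb P(Z_\infty>z)$, and set

$$\tau:=2\phi(z_*)=0.6616\ldots$$

The same $z_*$ is the threshold of the optimal three-level Gaussian quantizer (Max, 1960).

**Theorem 2.** *For every $\gamma\in(0,\tau)$ there are $d_0$ and $C$ such that the following hold for all $d\ge d_0$.*

*(a) There are two radial templates in $B_1$ whose equal-weight SW barycenter is unique, is supported in*

$$B_{1/2}\ \cup\ \big\{(\tau-\gamma)\sqrt d\le|x|\le(\tau+\gamma)\sqrt d\big\},$$

*and gives mass at least $e^{-Cd}$ to the outer shell.*

*(b) Every SW barycenter of any number of radial templates in $B_1$ is supported in $B_{(\tau+\gamma)\sqrt d}$.*

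**Proof sketch.** For $d=\infty$, the problem is to approximate an average of quantile functions by a Gaussian scale mixture. We first construct templates whose barycenter has much heavier projected tails than they do. Extra mass outside this core then has a positive first-order cost.

We next give both templates a very light outer layer, beyond the core. A point at bounded radius projects beyond the core for only an exponentially small fraction of directions, so it gains too little from matching this layer. A point at radius of order $\sqrt d$ does so for a constant fraction. Balancing cost and gain gives $\tau$. Part (b) combines two optimality conditions at an outer radius.

The tail bound of Proposition 1 is therefore optimal up to the constant in the exponent.

**Corollary 2.** *For $\gamma\in(0,\tau)$ there is $C'$ such that, for $d\ge d_0$ and $1\le r\le(\tau-\gamma)\sqrt d$,*

$$e^{-C'r^2}\le\sup_\mu\mu(|x|\ge r)\le r\,e^{(1-r^2)/2},$$

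*where $\mu$ ranges over SW barycenters of templates in $B_1$.*

**Proof sketch.** Embed the example of dimension about $r^2$, using Theorem 1.

## 6. Convex Bodies

**Standing Assumptions:** In this section, $K$ is compact and convex, and $B_\varrho\subset K$ with $\varrho>0$. Its support function is $h_K(v)=\max_{x\in K}x\cdot v$, and its Gaussian width is $w(K)=\mathbb Eh_K(g)$. Let $\mathcal R(K)$ be the supremum of $|x|$ over the supports of all SW barycenters of templates on $K$.

**Theorem 3.** *There is a universal $c>0$ such that*

$$c\min\{w(K),\,d\varrho\}\le\mathcal R(K)\le4\,w(K).$$

*Two equally weighted templates suffice for the lower bound.*

**Proof sketch.** The upper bound follows from the fixed-point identity. For the lower bound, use a rescaled barycenter from Theorem 2 as the core and the uniform measure on $K$ as the light layer. This gains a second factor $\sqrt d$.

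**Example 1.** If $B_\varrho\subset K\subset B_{\varrho\sqrt d}$, then $w(K)\le d\varrho$, so $\mathcal R(K)\asymp w(K)$. This covers all $\ell^p$ balls and all symmetric bodies in John position. In particular, $\mathcal R\asymp d$ for $[-1,1]^d$, and $\mathcal R\asymp\sqrt{\log d}$ for the $\ell^1$ ball when $d\ge2$.

## 7. Conclusions & Discussion

SW barycenters can be computed inside the affine hull of the templates with no error. For templates on $K$, a minimizer over measures on $B_{4w(K)}$ is an unrestricted barycenter. The certificate of Díaz Martín and Murphy therefore becomes global when it is verified on that ball. For $K=B_1$, no domain of radius $o(\sqrt d)$ suffices in general, although the mass so far out is very small.

Two points remain open. For non-radial templates, we only locate the limit points of $\mathcal R(B_1)/\sqrt d$ between $\tau$ and $\sqrt{2/\pi}=0.7978\ldots$ We also do not know whether $d\varrho$ can be removed from Theorem 3.

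# Appendices

## A. Proofs of Main Results

### A.1 The Invariance Problem

**Proof of Theorem 1.** Since $k\ge1$, we have $\mathbb E\chi^{-p}<\infty$, so $\mathcal S_V\mu\in\mathcal P_p(V)$. Measures on $V$ are clearly fixed.

Put $m_d=\mathbb E|g|^p$ and $m_k=\mathbb E|g'|^p$. Write $g'=|g'|\omega$, so that $|g'|$, $\omega$ and $g''$ are independent. Weighting the law of $|g'|$ by $|g'|^p/m_k$ gives the law of $\chi$. By homogeneity,

$$m_d\,SW_p^p(\mu,\nu)=\mathbb E\,W_p^p(\mu^g,\nu^g)=m_k\,\mathbb E\,W_p^p\big(\mu^{\omega+g''/\chi},\nu^{\omega+g''/\chi}\big).\tag{4}$$

For measures on $V$, the right side equals $m_k\mathbb E\,W_p^p(\mu^\omega,\nu^\omega)$. This special case is the identity of Tran et al. (2024).

For $s\ge0$, let $\mu_s=\operatorname{Law}(X'+s|X''|\xi)$, and define $\nu_s$ likewise. Fix $\omega$ and $s$. The mixture of the measures $\mu^{\omega+sg''}$ over $g''$ is the law of $X'\cdot\omega+s|X''|n$, with $n$ an independent standard normal variable. This law is $(\mu_s)^\omega$. Applying joint convexity first in $g''$ and then in $\chi$ gives

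$$SW_p^p(\mu,\nu)\ge\mathbb E\,SW_p^p(\mu_{1/\chi},\nu_{1/\chi})\ge SW_p^p(\mathcal S_V\mu,\mathcal S_V\nu).\tag{5}$$

Now let $\mu$ minimize $F=\sum_j\lambda_jSW_p^p(\cdot,\nu_j)$, with all templates on $V$. By (5), $F(\mu)\ge\mathbb EF(\mu_{1/\chi})$. Since $1/\chi$ has positive density on $(0,\infty)$, we get $F(\mu_s)=\min F$ for a.e. $s>0$.

By the triangle inequality, $SW_p^p(\mu_s,\delta_0)$ is bounded along these $s$. This quantity is a fixed multiple of $\mathbb E\big|X'+s|X''|\xi\big|^p$, which forces $X''=0$ a.s. The last assertion follows from the special case of (4). ∎

**Proof of Corollary 1.** Statements 1 and 3 each imply 2, because barycenters exist.

Assume 4. Single points are trivial, and Theorem 1 gives 1 and 3 for the other affine subspaces. For measures on a line, $SW_2=W_2/\sqrt d$. Barycenters there average quantile functions, and nearest-point projection onto an interval is 1-Lipschitz. Together with Theorem 1, this gives 1 and 3 for intervals.

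Assume 2. The unique barycenter of Dirac masses $\delta_{x_j}$ is $\delta_{\sum\lambda_jx_j}$, so $K$ is convex. Suppose that $\dim K\ge2$ and $K\ne\operatorname{aff}K$.

We use the following result (Díaz Martín and Murphy, 2026, Example 2 and its proof). For $a_\pm=(\sqrt3/2,\pm1/2)$, the two equally weighted templates $\frac12(\delta_{a_\pm}+\delta_{-a_\pm})$ in $\mathbb R^2$ have exactly one centrally symmetric barycenter, namely

$$\tfrac12(\delta_{(M,0)}+\delta_{(-M,0)}),\qquad M=\tfrac1\pi+\tfrac{\sqrt3}3>\tfrac{\sqrt3}2.$$

Any barycenter symmetrizes to this one. It also has mean zero, by taking expectations in (6) below. The barycenter is therefore unique.

Choose a relative interior point $y_0$ of $K$ and a nearest relative boundary point $y$. Put $e=(y-y_0)/|y-y_0|$. The ball in $\operatorname{aff}K$ centered at $y_0$ and passing through $y$ lies in $K$. A supporting hyperplane at $y$ must be tangent to this ball, so $(x-y)\cdot e\le0$ on $K$.

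Choose a unit vector $e'\perp e$ parallel to $\operatorname{aff}K$, and $c\in(\sqrt3/2,M)$. Transfer the example by

$$(x_1,x_2)\mapsto y+t\big((x_1-c)e+x_2e'\big).$$

For small $t>0$, the four template points land in the ball, while $(M,0)$ lands outside $K$. By Theorem 1, the transferred barycenter is the only one in $\mathbb R^d$. This contradicts 2. ∎

### A.2 Fixed-Point Upper Bounds

The next lemma is the descent argument of Díaz Martín and Murphy (2026, Prop. 3), randomized to allow atoms. See also Vauthier et al. (2025, Sec. 4).

**Lemma 1.** *If $\mu$ is an SW barycenter, there are random variables $X\sim\mu$ and $Y_{j,\theta}\sim\nu_j^\theta$, jointly measurable in $\theta$, such that*

$$X=d\sum_j\lambda_j\int Y_{j,\theta}\,\theta\,d\sigma(\theta)\qquad\text{a.s.}\tag{6}$$

*Proof.* Let $W$ be uniform on $(0,1)$ and independent of $X$. The variable $U_\theta=G_{\mu^\theta}(X\cdot\theta)+W\mu^\theta(\{X\cdot\theta\})$ is uniform, and $q_{\mu^\theta}(U_\theta)=X\cdot\theta$ a.s. Hence $Y_{j,\theta}:=q_{\nu_j^\theta}(U_\theta)$ is optimally coupled with $X\cdot\theta$.

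Let $X^+$ be the right side of (6). Since $\int\theta\theta^\top d\sigma=\mathrm{Id}/d$,

$$Q(x):=\frac12\sum_j\lambda_j\int(x\cdot\theta-Y_{j,\theta})^2d\sigma=Q(X^+)+\frac{|x-X^+|^2}{2d}.$$

Thus $\mathcal F^\lambda(\mu)=\mathbb EQ(X)\ge\mathcal F^\lambda(\operatorname{Law}X^+)+\mathbb E|X-X^+|^2/(2d)$. Minimality gives $X=X^+$. ∎

**Proof of Proposition 1.** Since $|Y_{j,\theta}|\le1$, (6) gives $X\cdot v\le d\int|\theta\cdot v|\,d\sigma=\sqrt d\,\mathbb EZ_d$ for every unit vector $v$.

Cauchy–Schwarz in (6) also gives $|X|^2\le\sum_j\lambda_j\int d\,Y_{j,\theta}^2\,d\sigma$. By Jensen's inequality and (3), for $0\le\alpha<1/2$,

$$\mathbb Ee^{\alpha|X|^2}\le\sum_j\lambda_j\iint e^{\alpha d(y\cdot\theta)^2}\,d\sigma(\theta)\,d\nu_j(y)\le(1-2\alpha)^{-1/2}.$$

Apply Markov's inequality with $\alpha=(1-r^{-2})/2$. ∎

### A.3 The Radial Case

#### Reduction to one variable

Let $3\le d\le\infty$. For a law $\zeta$ on $[0,\infty)$, let $\hat\zeta$ be the law of $RZ_d$, with $R\sim\zeta$ independent of $Z_d$. Write $G$ and $q$ for the tail and quantile functions of $Z_d$, with $q=0$ on $[1,\infty)$. Given laws $\zeta_j$ on $[0,b]$, consider

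$$\min_{\zeta\in\mathcal P_2([0,\infty))}J(\zeta),\qquad J(\zeta)=\tfrac12\|q_{\hat\zeta}-f\|^2,\qquad f=\sum_j\lambda_jq_{\hat\zeta_j}.\tag{7}$$

Minimizers exist by tightness and Fatou's lemma. Comparison with $\delta_0$ gives $\int r^2d\zeta\le4\|f\|^2\le4b^2$. If $f\not\equiv0$, then $\delta_0$ is not a minimizer, since $\delta_r$ does better for small $r$. The function $f$ is continuous, because each $\hat\zeta_j$ has an interval as its support.

Let $d<\infty$, and take radial templates whose radii have laws $\zeta_j$. For a radial measure with radius law $\zeta$, (2) reads $\mathcal F^\lambda=J(\zeta)/d+\text{const}$. Averaging any barycenter over rotations gives a radial barycenter with the same radius law. Hence *the radius law of every barycenter solves (7)*.

Call a pair $P=(\zeta_1,\zeta_2)$ of compactly supported laws, with equal weights, *admissible* if $\zeta_1(\{0\})=0$. Then $f$ is strictly decreasing, and so is each $f_\theta$ when $d<\infty$. By Lemma 6 in Appendix B, the barycenter is unique for $d<\infty$, and $\hat\zeta$ is unique for $d=\infty$. In the latter case $\zeta$ is unique too, because $\int\cos(ts)\,d\hat\zeta(s)=\int e^{-t^2r^2/2}d\zeta(r)$.

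#### The potential

For a minimizer $\zeta$ and $s,r\ge0$, define

$$T(s)=f(G_{\hat\zeta}(s)),\qquad u(s)=\int_0^sT,\qquad\Psi(r)=\frac{r^2}2-\mathbb Eu(rZ_d).$$

The function $T$ is continuous, nonnegative and nondecreasing.

The density of $Z_d$ is log-concave, so $G(x+y)\le G(x)G(y)$ for $x,y\ge0$. Hence $G_{\hat\zeta_j}(x+by)\le G_{\hat\zeta_j}(x)G(y)$. Together with Chebyshev's inequality, this gives

$$f(tG(y))\le f(t)+by,\qquad f(t)\le bq(t)\le b/\sqrt t\qquad(0<t\le1,\ y\ge0).\tag{8}$$

If $\zeta((r_0,\infty))\ge m>0$ with $r_0>0$, then $G_{\hat\zeta}(s)\ge mG(s/r_0)$. Thus

$$T(s)\le b/\sqrt m+bs/r_0.\tag{9}$$

In particular, $T$ has at most linear growth. Lemma 6, applied in the direction $\delta_r$, gives $\Psi(r)\ge\int\Psi\,d\zeta$ for every $r$. Since $\Psi$ is continuous,

$$\operatorname{supp}\zeta\subset\Sigma:=\operatorname*{arg\,min}_{[0,\infty)}\Psi,\qquad\Psi\le\Psi(0)=0\ \text{ on }\Sigma.\tag{10}$$

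We call $\Sigma$ the *contact set*.

Put $\ell_d(z)=z\,\mathbb E(Z_d-z)_+$ and $\ell=\ell_\infty$. Lemma 7 in Appendix B describes the maximum $\ell_*=\ell(z_*)$ and the intervals $I(\beta)=\{\ell\ge\beta\ell_*\}$. For $a,r>0$, we have $\mathbb E(rZ_d-a)_+=(r^2/a)\ell_d(a/r)$. Evaluating $\Psi$ at $a/z_*$, and at contact points, gives respectively

$$T(a)\ge H\quad\Longrightarrow\quad\min\Psi\le\frac{a^2}{z_*^2}\Big(\frac12-\frac Ha\,\ell_d(z_*)\Big),\tag{11}$$

$$T(s)\le C+\kappa s+H\mathbf 1_{s\ge a}\ \ \forall s\quad\Longrightarrow\quad\frac Ha\,\ell_d\Big(\frac ar\Big)\ge\frac{1-\kappa}2-\frac Cr\quad\forall r\in\Sigma\setminus\{0\}.\tag{12}$$

#### Adding a light layer

Let $P$ be admissible and supported in $[0,\eta]$. For $b\ge\eta$, let $P[b,\varepsilon]$ be the admissible pair with entries $(1-\varepsilon)\zeta_j+\varepsilon\delta_b$. The corresponding tail functions lie between $\varepsilon G(s/b)$ and $G(s/\eta)+\varepsilon$. Its function $f$ therefore satisfies

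$$f(t)\ge b\,q(t/\varepsilon)\quad\text{for all }t,\qquad f(t)\le\eta\,q(t/2)\quad\text{for }t\ge2\varepsilon.\tag{13}$$

If its minimizer satisfies $\zeta((r_0,\infty))\ge m$, then (13), together with (8) applied to $q$, gives

$$T(s)\le\eta\sqrt{2/m}+\eta s/r_0\qquad\text{whenever }G_{\hat\zeta}(s)\ge2\varepsilon.\tag{14}$$

**Lemma 2.** *Fix $P$ and $b$. Let $\varepsilon_n\to0$ and $d_n\to\infty$, allowing $d_n=\infty$. Let $\zeta^n,\Psi_n$ belong to $P[b,\varepsilon_n]$ in dimension $d_n$, and let $\zeta,\Psi$ belong to $P$ in dimension $\infty$. Then $\zeta^n\to\zeta$ weakly, $\Psi_n\to\Psi$ locally uniformly, and $\min\Psi_n\to\min\Psi$. In particular, a compact set disjoint from $\Sigma$ is eventually disjoint from $\Sigma_n$.*

*Proof.* Since $Z_{d_n}\to Z_\infty$ in $W_2$, we have $f_n\to f$ in $L^2$. By monotonicity, the convergence is also locally uniform on $(0,1)$. The second moments of $\zeta^n$ are bounded. For any weak limit point $\zeta'$, Fatou's lemma gives

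$$J(\zeta')\le\limsup J_n(\zeta^n)\le\lim J_n(\zeta)=J(\zeta).$$

Uniqueness yields $\zeta^n\to\zeta$.

For $s>0$, it follows that $G_{\hat\zeta^n}(s)\to G_{\hat\zeta}(s)\in(0,1)$, so $T_n(s)\to T(s)$. As $\zeta\neq\delta_0$, (9) gives $T_n(s)\le C(1+s)$ for all large $n$. Now

$$\frac{r^2}2-\Psi_n(r)=\int_0^\infty T_n(s)\,\mathbb P(rZ_{d_n}>s)\,ds,$$

and the probability is at most $\min\{1,3r^4/s^4\}$ by (3). Dominated convergence gives pointwise convergence. It is locally uniform because the integrals are monotone in $r$ and their limit is continuous.

Finally, each point of $\operatorname{supp}\zeta$ is a limit of points of $\operatorname{supp}\zeta^n$. By (10), the minima converge. ∎

The next three lemmas take place in dimension $d=\infty$.

**Lemma 3 (Overshoot).** *For some $\eta$, there is an admissible pair in $[0,\eta]$ whose minimizer charges $(\eta,\infty)$.*

*Proof.* Take $P=(\delta_1,\frac12\delta_0+\frac12\delta_1)$. Then $f(t)=\frac12(q(t)+q(2t))$ is positive and not differentiable at $t=1/2$.

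Suppose that $\Psi$ equals a constant $c$ on $(1,\infty)$. Then

$$\int_0^\infty\big(s^2/2-u(s)-c\big)e^{-s^2/(2r^2)}ds=0\qquad(r>1).$$

Uniqueness for the Laplace transform gives $T(s)=s$, so $f$ is the inverse of $G_{\hat\zeta}$. But $G_{\hat\zeta}$ is $C^1$ with negative derivative on $(0,\infty)$. Then $f$ would be differentiable at $1/2$, a contradiction.

Hence some interval $[b',b]$ with $1<b'<b$ misses $\Sigma$. By Lemma 2, it also misses the contact set of $P[b,\varepsilon]$ for small $\varepsilon$.

Suppose the minimizer of this new pair did not charge $(b,\infty)$. It would then be supported in $[0,b']$, so that $G_{\hat\zeta}(s)\le G(s/b')$. Applying (8) to $q$ gives $x\le q(G(x)/\varepsilon)+q(\varepsilon)$. By (13),

$$T(s)\ge b\,q\big(G(s/b')/\varepsilon\big)\ge(b/b')s-b\,q(\varepsilon).$$

Since $b/b'>1$, this gives $\Psi(r)\to-\infty$, contradicting (10). Take $\eta=b$. ∎

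**Lemma 4 (Amplification).** *Let $P$ be admissible and supported in $[0,\eta]$. Suppose its minimizer charges $(\eta/\kappa,\infty)$, where $0<\kappa<1$. Then there are $b\ge\eta$, $R_0>0$, and numbers $a_\varepsilon\to\infty$ as $\varepsilon\to0$, with the following property. For small $\varepsilon$, the minimizer of $P[b,\varepsilon]$ charges $(R_0,\infty)$, and every contact point $r>R_0$ satisfies*

$$a_\varepsilon/r\in I\Big(\frac{1-\kappa}{1+2\kappa}\Big).$$

*Proof.* Put $r_0=\eta/\kappa$, and let $2m$ be the mass that the minimizer of $P$ gives to $(r_0,\infty)$. Fix

$$C_0=\eta\sqrt{2/m},\qquad R_0=\frac{4C_0}{1-\kappa},\qquad b>\max\Big\{\eta,\frac{R_0}{\ell_*\sqrt{2\kappa}}\Big\}.$$

From now on, $\zeta,f,T,\Psi$ belong to $P[b,\varepsilon]$ with $\varepsilon$ small, and constants do not depend on $\varepsilon$. By Lemma 2, $\zeta((r_0,\infty))\ge m$ and $\min\Psi$ is bounded. Define $a=a_\varepsilon$ by $G_{\hat\zeta}(a)=2\varepsilon$. Since $mG(a/r_0)\le2\varepsilon$, we have $a\to\infty$.

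*Step 1: A gap in the support.* By (14), $T(s)\le C_0+\kappa s$ for $s\le a$. By (9), $T(s)\le C_1s$ for $s\ge a$. Therefore

$$\frac{\Psi(r)}{r^2}\ge\frac{1-\kappa}2-\frac{C_0}r-C_1\,\mathbb E\big[Z_\infty^2\mathbf 1_{Z_\infty>a/r}\big].$$

For some $c>0$, this is positive on $[R_0,ca]$, which thus misses $\Sigma$. Put $m_{\rm far}=\zeta((ca,\infty))$.

*Step 2: The height of $T$ just beyond $a$.* Let $a'=(1+\kappa)a$ and $H=T(a')$. Since $\min\Psi$ is bounded, (11) gives

$$\frac Ha\le\frac{1+\kappa}{2\ell_*}+o(1).\tag{15}$$

*Step 3: The far mass dominates the tail at $a'$.* The function $G(x)e^{x^2/2}$ is nonincreasing. Hence $G(a'/r)\le G(a/r)e^{-\kappa a^2/R_0^2}$ for $0<r\le R_0$, and

$$G_{\hat\zeta}(a')\le2\varepsilon e^{-\kappa a^2/R_0^2}+m_{\rm far}.$$

Suppose $m_{\rm far}$ were at most the first term. Then (13), and $q(t)\sim\sqrt{2\log(1/t)}$ as $t\to0$, would give

$$H\ge b\,q\big(4e^{-\kappa a^2/R_0^2}\big)=(1+o(1))\frac{b\sqrt{2\kappa}}{R_0}\,a.$$

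By the choice of $b$, this contradicts (15) for small $\varepsilon$. Thus $m_{\rm far}>0$ and $G_{\hat\zeta}(a')\le2m_{\rm far}$.

*Step 4: Locating the far contact points.* Since $G(1)<1/2$, for every $s\ge0$ we have

$$G_{\hat\zeta}(s)\ge m_{\rm far}\,G\big(s/(ca)\big)\ge G_{\hat\zeta}(a')\,G(1)\,G\big(s/(ca)\big).$$

Two applications of (8) give $T(s)\le H+b+bs/(ca)$. Once $b/(ca)\le\kappa$, this and Step 1 yield

$$T(s)\le C_0+b+\kappa s+H\mathbf 1_{s\ge a}.$$

A contact point $r>R_0$ exceeds $ca$, which tends to infinity. By (12) and (15), uniformly in such $r$,

$$\ell(a/r)\ge\Big(\frac{1-\kappa}{1+\kappa}-o(1)\Big)\ell_*.$$

This proves the lemma. ∎

**Lemma 5 (The core).** *For every $\delta\in(0,1)$, there is an admissible pair in $[0,\delta]$ whose minimizer charges $(1,\infty)$ and whose contact set lies in $[0,1+\delta)$.*

*Proof.* The pair from Lemma 3 satisfies the hypothesis of Lemma 4 for some $\kappa<1$. The resulting pairs lie in a fixed interval $[0,b]$, while their minimizers charge radii tending to infinity. So the hypothesis of Lemma 4 can be met with any $\kappa\in(0,1)$.

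Choose $\kappa$ so small that $I(\frac{1-\kappa}{1+2\kappa})=[z_-,z_+]$ satisfies $z_+/z_-<\sqrt{1+\delta}$. Apply Lemma 4 again, and divide all radii by $a_\varepsilon/(z_+\sqrt{1+\delta})$. The far contact points then lie in $[\sqrt{1+\delta},1+\delta)$. The rescaled $b$ and $R_0$ are below $\delta$ for small $\varepsilon$. ∎

#### Return to finite dimension

**Proof of Theorem 2(a).** Fix $\delta\in(0,1/7)$, and take $P$ from Lemma 5. Let $2m$ be the mass its minimizer gives to $(1,\infty)$. In dimension $d$, use $P[b,\varepsilon_d]$, where

$$b=\frac{1+3\delta}{2\ell_*},\qquad a=(1-\delta)\sqrt d,\qquad t_d=G(a)=\sigma(|\theta_1|>1-\delta),\qquad\varepsilon_d=\frac{m\,t_d}2.$$

The density of $\theta_1$ is proportional to $(1-s^2)^{(d-3)/2}$, so $e^{-C_\delta d}\le t_d\to0$. By Lemma 2, for large $d$ the minimizer satisfies $\zeta((1,\infty))\ge m$, and $\min\Psi$ is bounded.

*Step 1: Location of the support.* For $s\le a$, we have $G_{\hat\zeta}(s)\ge mt_d=2\varepsilon_d$. Also, $T\le b\sqrt d$ everywhere. By (14), with $C_0=\delta\sqrt{2/m}$,

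$$T(s)\le C_0+\delta s+b\sqrt d\,\mathbf 1_{s\ge a}.$$

By (12), every contact point $r\ge2C_0/\delta$ satisfies

$$\ell_d(a/r)\ge\frac{(1-2\delta)(1-\delta)}{1+3\delta}\,\ell_*\ge(1-6\delta)\ell_*.$$

For large $d$, Lemma 2 excludes contact points in $[1+\delta,2C_0/\delta]$. Since $\ell_d\to\ell$ uniformly,

$$\operatorname{supp}\zeta\subset[0,1+\delta)\ \cup\ \{r:\ a/r\in I(1-7\delta)\}.\tag{16}$$

*Step 2: Mass of the outer set.* Let $m_{\rm far}$ be the mass of the second set in (16), and put $a'=(1+\delta)\sqrt d$. Since $Z_d\le\sqrt d$, we have $G_{\hat\zeta}(a')\le m_{\rm far}$.

If $m_{\rm far}\le\varepsilon_dt_d$, then (13) gives $T(a')\ge bq(t_d)=ba$. By (11),

$$\min\Psi\le\frac{a'^2}{2z_*^2}\Big(1-\frac{(1+3\delta)(1-\delta)}{1+\delta}\cdot\frac{\ell_d(z_*)}{\ell_*}\Big).$$

Since $(1+3\delta)(1-\delta)>1+\delta$, the right side tends to $-\infty$. This is impossible for large $d$. Hence $m_{\rm far}>\varepsilon_dt_d\ge e^{-Cd}$.

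*Step 3: Rescaling.* Divide all radii by $b$, so that the templates lie in $B_1$. The first set in (16) now lies below $2\ell_*<1/2$. The second consists of the radii

$$\frac{1-\delta}{1+3\delta}\cdot\frac{2\ell_*}{z}\,\sqrt d,\qquad z\in I(1-7\delta).$$

As $\delta\to0$, the coefficient of $\sqrt d$ tends uniformly to $2\ell_*/z_*=\tau$. Choose $\delta$ in terms of $\gamma$. The barycenter is unique because the pair is admissible. ∎

**Proof of Theorem 2(b).** Let $\zeta$ be the radius law of a barycenter, and let $r>0$ belong to its support. Here $0\le T\le\sqrt d$, $\Psi$ is $C^1$, and $\int s^2d\zeta\le4$. By (10),

$$\Psi'(r)=0,\qquad\Psi(r)=\int\Psi\,d\zeta\ge-\sqrt d\int s\,d\zeta(s)\ge-2\sqrt d.$$

Write $T(rz)=\sqrt d\,\omega([0,z])$, where $\omega$ is a positive measure of mass at most 1. Put $\alpha_d(z)=\mathbb E[Z_d\mathbf 1_{Z_d\ge z}]$ and $\beta_d(z)=\mathbb E(Z_d-z)_+$. The two conditions become

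$$r=\sqrt d\int\alpha_d\,d\omega,\qquad\int(\alpha_d-2\beta_d)\,d\omega=\frac{2\Psi(r)}{r\sqrt d}\ge-\frac4r.$$

Let $\Lambda=z_*^2/(1-z_*^2)>0$ and $L_d=\alpha_d+\Lambda(\alpha_d-2\beta_d)$. Then

$$r/\sqrt d\le\int L_d\,d\omega+4\Lambda/r.$$

The functions $\alpha_d,\beta_d$ are nonnegative and nonincreasing, and they converge pointwise to continuous functions vanishing at infinity. Hence $L_d\to L_\infty$ uniformly. With $G(z)=\mathbb P(Z_\infty>z)$, we have $\alpha_\infty=2\phi$ and $\beta_\infty=2\phi-zG$, so

$$L_\infty'(z)=2(1+\Lambda)\,G(z)\Big(z_*^2-\frac{z\phi(z)}{G(z)}\Big).$$

The ratio $z\phi/G$ is increasing and equals $z_*^2$ at $z_*$. Therefore $\max L_\infty=L_\infty(z_*)=2\phi(z_*)=\tau$. We obtain $r/\sqrt d\le\tau+o(1)+4\Lambda/r$, uniformly over all templates. This proves (b). ∎

**Proof of Corollary 2.** The upper bound is Proposition 1. For the lower bound, take

$$k=\max\{d_0,\lceil r^2/(\tau-\gamma)^2\rceil\}\le d.$$

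Place the templates of Theorem 2(a) in a $k$-dimensional subspace. By Theorem 1, their barycenter is unchanged. It gives mass at least $e^{-Ck}\ge e^{-C'r^2}$ to $\{|x|\ge r\}$. ∎

### A.4 Convex Bodies

**Proof of Theorem 3.** Write $w=w(K)$ and $D=\max_K|x|$. Since $h_K(g)\ge(x\cdot g)_+$ for $x\in K$, we have $D\le\sqrt{2\pi}\,w$. The Gaussian Poincaré inequality gives $\operatorname{Var}h_K(g)\le D^2$. By homogeneity,

$$\frac w{\sqrt d}\le\int h_K\,d\sigma,\qquad\|h_K\|_{L^2(\sigma)}\le\sqrt{1+2\pi}\,\frac w{\sqrt d}.\tag{17}$$

*Upper bound.* In (6), $-h_K(-\theta)\le Y_{j,\theta}\le h_K(\theta)$. For every unit vector $v$,

$$X\cdot v\le2d\int h_K(\theta)(\theta\cdot v)_+\,d\sigma\le\sqrt{2d}\,\|h_K\|_{L^2(\sigma)}\le4w.$$

*Lower bound.* Dirac templates give $\mathcal R(K)\ge D\ge w/\sqrt d$, so we may assume that $d$ exceeds a universal constant. If $w>d\varrho$, replace $K$ by $K\cap B_t$, with $t\ge\varrho$ chosen by continuity to make the width $d\varrho$. After rescaling, we may thus assume

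$$w=20d,\qquad B_1\subset K.$$

It suffices to find a barycenter charging $\{|x|>10^{-4}d\}$.

*Step 1: The templates.* Put $a=\sqrt d/2$. Since $\tau>1/2$, Theorem 2(a) gives $\nu_1,\nu_2$ on $B_1$ with a unique, hence radial, barycenter $\mu$ charging $\{|x|>a\}$. Let $\mu_\varepsilon$ be an equal-weight barycenter of the templates $(1-\varepsilon)\nu_j+\varepsilon\operatorname{Unif}(K)$.

All $\mu_\varepsilon$ live on $B_{4w}$. On measures carried by this ball, the functionals are weakly continuous and converge uniformly as $\varepsilon\to0$. Hence $\mu_\varepsilon\to\mu$ weakly.

The functions $\min\{1,(x\cdot\theta-a)_+\}$ are uniformly bounded and Lipschitz, and they all have the same positive $\mu$-integral. So we can fix $0<\varepsilon<m$ such that $\mu_\varepsilon(x\cdot\theta>a)\ge m$ for every $\theta$.

*Step 2: The potential.* The projected templates have support $[-h_K(-\theta),h_K(\theta)]$, so $f_\theta$ in (2) is continuous. Define

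$$T_\theta=f_\theta\circ G_{\mu_\varepsilon^\theta},\qquad u_\theta(s)=\int_0^sT_\theta,\qquad\Phi(x)=\frac{|x|^2}2-d\int u_\theta(x\cdot\theta)\,d\sigma.$$

Apply Lemma 6 along $(1-h)\mu_\varepsilon+h\delta_x$, and integrate in $\theta$ by monotone convergence. As in (10), this gives $\operatorname{supp}\mu_\varepsilon\subset\arg\min\Phi$.

For $|s|\le a$, we have $G_{\mu_\varepsilon^\theta}(s)\in[m,1-m]$. Since $\varepsilon<m$, it follows that $|T_\theta(s)|\le1$. Hence, for all $s$,

$$u_\theta(s)\le|s|+h_K(\theta)(s-a)_++h_K(-\theta)(-s-a)_+.$$

We have $(s-a)_+\le|s|^3/a^2$ and, by (3), $\int(x\cdot\theta)^6d\sigma\le15|x|^6/d^3$. Cauchy–Schwarz and (17) give

$$\Phi(x)\ge\frac{|x|^2}2-\sqrt d\,|x|-\frac{2000\,|x|^3}d.\tag{18}$$

Thus $\Phi(x)>0=\Phi(0)$ whenever $4\sqrt d\le|x|\le10^{-4}d$.

*Step 3: Mass beyond the gap.* Suppose that $\mu_\varepsilon$ does not charge $\{|x|>10^{-4}d\}$. Then it is supported in $B_{a'}$ with $a'=4\sqrt d$, and (18) gives $\min\Phi\ge-Cd$ for a universal $C$.

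Moreover, $T_\theta=h_K(\theta)$ on $(a',\infty)$ and $T_\theta=-h_K(-\theta)$ on $(-\infty,-a')$. Since $T_\theta$ is monotone and $|T_\theta(0)|\le1$,

$$u_\theta(s)\ge-|s|+h_K(\theta)(s-a')_++h_K(-\theta)(-s-a')_+.$$

Averaging $\Phi$ over the sphere $|x|=4d$ and using (17) gives

$$\min\Phi\le8d^2+4d^{3/2}-80\,d^2\,\ell_d(1).$$

As $\ell_d(1)\to\ell(1)=0.166\ldots>1/8$, the right side is below $-d^2$ for large $d$. This is a contradiction. ∎

## B. Well-Known Properties and Identities

The first lemma is a one-dimensional form of standard facts (Santambrogio, 2015, Props. 7.17 and 7.19). We include a proof because we need the potential outside the support.

**Lemma 6.** *Let $f\in L^2(0,1)$ be continuous and nonincreasing, and let $\rho,\rho'\in\mathcal P_2(\mathbb R)$. Then*

$$E(h)=\tfrac12\|q_{(1-h)\rho+h\rho'}-f\|^2$$

*is convex on $[0,1]$. It is strictly convex if $f$ is strictly decreasing and $\rho\ne\rho'$. If $T=f\circ G_\rho$ has at most linear growth, then*

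$$E'(0+)=\int\Big(\frac{s^2}2-\int_0^sT\Big)\,d(\rho'-\rho)(s).$$

*Proof.* Let $A(t)=\int_0^tf$. This function is concave, and strictly so if $f$ is strictly decreasing. Since $s<q_\rho(t)$ exactly when $t<G_\rho(s)$, Fubini's theorem gives

$$E(h)-E(0)=h\int\frac{s^2}2\,d(\rho'-\rho)-\int_{\mathbb R}\Big[A\big(G_\rho+h(G_{\rho'}-G_\rho)\big)-A(G_\rho)\Big]ds.$$

The convexity statements follow. As $h\downarrow0$, the bracket divided by $h$ increases to $T\cdot(G_{\rho'}-G_\rho)$. Monotone convergence and integration by parts finish the proof. ∎

**Lemma 7.** *The functions $\ell_d(z)=z\,\mathbb E(Z_d-z)_+$ converge uniformly on $[0,\infty)$ to $\ell=\ell_\infty$. The number $z_*$ is well defined and is the unique maximizer of $\ell$. Moreover,*

$$z_*\le\sqrt{2/\pi},\qquad\ell_*=z_*\phi(z_*)<\tfrac14,\qquad\tau=2\ell_*/z_*>\tfrac12.$$

*For $0<\beta<1$, the set $I(\beta)=\{\ell\ge\beta\ell_*\}$ is a compact interval in $(0,\infty)$, and it shrinks to $\{z_*\}$ as $\beta\uparrow1$.*

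*Proof.* Convergence in $W_2$ gives locally uniform convergence. The bound $\ell_d(z)\le\mathbb EZ_d^4/z^2\le3/z^2$ makes it uniform. With $G(z)=\mathbb P(Z_\infty>z)$,

$$\ell'(z)=2\big(\phi(z)-zG(z)\big)=G(z)\big(\mathbb E[Z_\infty-z\mid Z_\infty>z]-z\big).$$

By log-concavity, the conditional expectation is nonincreasing, starting from $\sqrt{2/\pi}$. Hence $\ell'$ changes sign exactly once, from positive to negative, at $z_*\le\sqrt{2/\pi}$. Substitution gives $\ell_*=z_*\phi(z_*)\le\phi(1)<1/4$ and $\tau\ge2\phi(\sqrt{2/\pi})>1/2$. The last statement follows because $\ell$ vanishes at $0$ and at infinity. ∎

## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43:904–924.

Bonneel, N., Rabin, J., Peyré, G., and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vis.*, 51:22–45.

Caffarelli, L. and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations*, 32:1245–1260.

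Cozzi, G. and Santambrogio, F. (2024). Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313.

Díaz Martín, R. and Murphy, J. M. (2026). Sliced Wasserstein barycenters: The analysis approach within the barycentric coding model in the Wasserstein space. arXiv:2610.08734.

Kitagawa, J. and Takatsu, A. (2023). Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874.

Max, J. (1960). Quantizing for minimum distortion. *IRE Trans. Inform. Theory*, 6:7–12.

Park, S. and Slepčev, D. (2023). Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.

Rabin, J., Peyré, G., Delon, J., and Bernot, M. (2012). Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*. Springer.

Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.

Tran, H., Bai, Y., Shahbazi, A., Hershey, J. R., and Kolouri, S. (2024). Understanding learning with sliced-Wasserstein requires rethinking informative slices. arXiv:2411.10651.

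Vauthier, C., Korba, A., and Mérigot, Q. (2025). Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525.
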